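\documentclass[12pt,letterpaper,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{booktabs}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Worst-Case Constraint Violation of Hopfield Estimators: Exponential in the Dimension,\\ at Most Logarithmic in Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Projector-based Hopfield neural network (HNN) estimators impose linear constraints through a penalty with weight $\eta$. We ask how large $\eta$ must be for an initially feasible estimate to stay close to the constraints at every instant, when the data vary in time and the neurons may saturate.

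For the continuous-time estimator with $n$ hyperbolic-tangent neurons and a bounded data term, the squared violation is at most $\mathrm{poly}(n)\,3^n/\eta$ for all time, whatever the constraint matrix. An exponential factor is unavoidable. We construct equality-constrained problems in which the squared violation reaches a constant times $\min\{1,(5/4)^{n/6}/\eta\}$, for any $\eta\ge1$. They have a constant true parameter, exact and uniformly identifiable data, and a feasible but partly saturated initial estimate. The underlying mechanism is that an exponentially small input can pump an HNN with a convex quadratic energy from its minimum to a fixed fraction of its maximum.

This process is necessarily slow. Up to time $T$, the squared violation is $O(n\log(nT)/\eta)$ for exact data, and the exponent of the logarithm is optimal when the dimension may grow. Clamping the neuron potentials removes the exponential factor.
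\end{abstract}

\section{Introduction and Background}\label{sec:intro}

\subsection{Problem setting and motivation}

An online parameter estimate is used while it is being computed, so its constraints matter at each instant. Silva \cite{Silva25} proposed HNN estimators for a regression $w(t)=W(t)\theta^*$ subject to linear constraints $Av=a$ on the estimate $v$. Their weight matrix is $-(P_W(t)+\eta P_A)$, where $P_W$ and $P_A$ are the orthogonal projectors onto the row spaces of $W$ and $A$. That paper describes the estimates as feasible by design and reports no violations in its Monte Carlo study with $\eta=50$. Its stability analysis assumes that the neurons remain unsaturated.

The constraints enter only through a penalty, and the data can pull the estimate away from them. This raises the following question.

\begin{quote}
\emph{How large must $\eta$ be to keep an initially feasible estimate within a given distance of the constraints, for all data and at all times?}
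\end{quote}

One would expect a moderate weight to suffice. The data term has gain at most one, while the penalty has gain exactly $\eta$ in every infeasible direction, so no condition number appears. We show that the worst-case weight is nevertheless exponential in the number of neurons.

\subsection{Hopfield neural networks}

Confining the continuous Hopfield model \cite{Hopfield84} to a valid subspace by a projector goes back to \cite{Aiyer90,Gee94}, where the optimisation problem is fixed. Unconstrained HNN estimators with time-varying weights were analysed in \cite{Atencia04,Alonso09}. A sequel \cite{Silva26} to \cite{Silva25} proves descent and an objective-gap bound while weights and bias are held fixed, and leaves the penalised constraints to be checked through their residuals. We know of no earlier bound on the violation that is uniform in time and in the constraint matrix and that allows saturation.

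The HNN flow is a form of mirror descent \cite{Halder20}, and the data term acts as an error in the gradient of the penalty. Our question therefore concerns the last iterate of a perturbed mirror flow. Three lines of work are closest.
\begin{itemize}
\item \emph{Last-iterate bounds.} Comparing suffix averages controls the last iterate of subgradient methods up to a logarithm of the horizon \cite{Shamir13}. Lemma~\ref{lem:window} is a continuous-time version of that argument. For the Euclidean projected subgradient method with constant step, the logarithm can be replaced by a factor linear in the dimension \cite{Beretta26}. In our setting the corresponding factor is exponential.
\item \emph{Biased gradient flows.} A perturbed gradient flow can rise only through near-critical values. Bolte et al.\ \cite{Bolte24} use this principle for semialgebraic functions, with constants that depend on the function. Quantitative estimates of near-critical values go back to Yomdin \cite{Yomdin83}. We use the same principle with an explicit estimate that does not depend on the weights.
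\item \emph{Exponential effects.} Two mirror-descent trajectories can separate exponentially in the number of steps \cite{Vansover26}. Symmetric continuous-time networks can simulate binary counters and so have exponentially long transients \cite{Sima03}. We borrow the recursive counter idea. Our counter has a convex energy and is driven uphill.
\end{itemize}

\subsection{Contributions}

All results concern the continuous-time network with $\tanh$ neurons. Distances are measured in units of the neuron range.
\begin{enumerate}
\item \emph{Feasibility bounds that allow saturation (Theorem~\ref{thm:upper}).} If the data term has $\ell_1$ norm at most $F$, then the squared violation increases by at most $O(F/\eta)$ times the smaller of $1+\ln(1+Ft)$ and $n^{3/2}3^n$. No excitation or conditioning is assumed.
\item \emph{Exponential amplification (Theorem~\ref{thm:pump}).} There is a strictly convex quadratic energy on $3k+1$ neurons for which an input of size $(4/5)^k$ drives the network from rest to a fixed fraction of the maximum energy, which is of order one.
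\item \emph{The worst-case constraint weight (Theorem~\ref{thm:main}).} For equality constraints and exact data, guaranteeing a small tolerance $\epsilon$ for all time and from every feasible initial estimate requires $\eta=2^{\Theta(n)}/\epsilon^2$. The lower bound uses specially designed regressors and a partly saturated initial estimate. It also shows that the exponent of the logarithm in Theorem~\ref{thm:upper} is optimal.
\item \emph{A remedy.} If the potentials are clamped to $[-U,U]$ with $U\ge1$, a weight of order $n\ln(1+nU)/\epsilon^2$ suffices for exact data.
\end{enumerate}

\subsection{Paper organization}

Section~\ref{sec:map} rewrites the estimator as a forced HNN with a fixed energy. Section~\ref{sec:analysis} proves the bounds and derives tuning rules. Section~\ref{sec:example} works out the smallest amplifying network of the construction, and Section~\ref{sec:concl} concludes.

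\section{Mapping Constraint Violation onto a Forced Hopfield Neural Network}\label{sec:map}

We write $\|\cdot\|$ for the Euclidean norm, $M^+$ for the pseudoinverse of a matrix $M$, and $\one$ for the all-ones vector. Scalar functions act on vectors componentwise.

\subsection{The estimator}

The estimator of \cite{Silva25} is
\[
\dot u=-\big(P_W(t)+\eta P_A\big)v+W(t)^+w(t)+\eta A^+a,\qquad v=\alpha\tanh(\beta u/2),
\]
where $A$ has full row rank. We divide $v,w,a$ by $\alpha$, multiply $u$ by $\beta/2$, and multiply time by $\kappa=\alpha\beta/2$. This gives
\begin{equation}\label{eq:est}
\dot u=-\eta\,r(v)+f(t),\qquad v=\tanh u\in(-1,1)^n,
\end{equation}
where
\[
r(v)=P_Av-A^+a,\qquad f(t)=W(t)^+\big(w(t)-W(t)v(t)\big).
\]
The \emph{violation} $\|r(v)\|$ is the distance from $v$ to the set $\{Av=a\}$.

The variants of \cite{Silva25} with slack or compensation neurons also have the form \eqref{eq:est}. There $n$ counts all neurons, $W$ is the augmented regressor, $f$ vanishes on the slack neurons, and $r$ is the residual of the lifted equalities.

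\subsection{The forced network}

Since $\eta r$ is the gradient of $\frac\eta2\|r\|^2$, system \eqref{eq:est} is a special case of
\begin{equation}\label{eq:forced}
\dot u=-\nabla E(v)+f(t),\qquad v=\tanh u .
\end{equation}
With $g=\nabla E(v)$ and $D=\diag(1-v_i^2)$, the energy satisfies
\begin{equation}\label{eq:Edot}
\dot E=g^\top Df-g^\top Dg .
\end{equation}
We also use the Bregman divergence
\[
B(u,u')=\sum_i\big[\ln\cosh u_i-\ln\cosh u_i'-(u_i-u_i')\tanh u_i'\big].
\]
It satisfies $0\le B(u,u')\le2\|u-u'\|_1$ and $\nabla_uB=\tanh u-\tanh u'$.

The \emph{clamped} network keeps $u$ in $[-U,U]^n$. It sets $\dot u_i=0$ when $|u_i|=U$ and the $i$th component of the right-hand side of \eqref{eq:forced} points outward. Otherwise it follows \eqref{eq:forced}. All solutions are understood to be absolutely continuous.

\section{Feasibility Analysis of the HNN Estimator}\label{sec:analysis}

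\begin{assumption}[Convex quadratic energy and bounded input]\label{as:main}
The function $E$ is a convex quadratic on $\R^n$, and $f$ is measurable with $\|f(t)\|_1\le F$ for some $F>0$.
\end{assumption}

For exact data $w=W\theta^*$ with $\theta^*(t)\in[-1,1]^n$, we have $f=-P_W(v-\theta^*)$. Hence $\|f\|\le2\sqrt n$, and we may take $F=2n$. A disturbance $Hd$ in $w$ adds $\sup_t\|W^+Hd\|_1$ to $F$.

\begin{remark}[The unsaturated regime]\label{rem:unsat}
By \eqref{eq:Edot} and the Cauchy--Schwarz inequality, $\dot E<0$ whenever $g^\top Dg>F^2$. If $D\succeq d_0I$ along a trajectory of \eqref{eq:est}, it follows that
\[
\|r(v(t))\|\le\max\big\{\|r(v(0))\|,\ F/(\eta\sqrt{d_0})\big\}.
\]
Any larger violation is therefore due to saturation.
\end{remark}

\subsection{Global bounds}

The first lemma shows that the energy can rise only near a finite set of levels. Its proof uses the maximal-volume principle for principal pivots; see \cite{Poloni16}.

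\begin{lemma}[Energy plateaus]\label{lem:plateau}
For every convex quadratic $E$ on $\R^n$ there is a set $\mathcal C\subset\R$ with at most $3^n$ elements such that
\[
\operatorname{dist}\big(E(x),\mathcal C\big)\le\Big(1+\frac n2\Big)\sum_i(1-|x_i|)\,|\partial_iE(x)|\qquad\text{for all }x\in(-1,1)^n .
\]
\end{lemma}

\begin{IEEEproof}
Let $G\succeq0$ be the Hessian of $E$. Consider the faces of the cube whose set $I$ of free coordinates has $G_{II}$ nonsingular, vertices included. Let $\mathcal C$ consist of the minima of $E$ on the affine hulls of these faces. The cube has $3^n$ faces.

Fix $x$, let $s_i\in\{-1,1\}$ be an endpoint nearest to $x_i$, and choose any $\omega_i>0$ with $\omega_i^2>(1-|x_i|)|\partial_iE(x)|$. Put $\Lambda=\diag\big((1-|x_i|)/\omega_i\big)$. Then
\[
E(x+\Lambda z)=E(x)+\tilde g^\top z+\tfrac12z^\top\tilde Gz,\qquad \tilde G=\Lambda G\Lambda,\qquad |\tilde g_i|\le\omega_i .
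\]
The $i$th coordinate of $x+\Lambda z$ equals $s_i$ exactly when $z_i=\xi_i:=s_i\omega_i$.

Choose $I$ to maximise $\det\tilde G_{II}$, with the empty determinant equal to $1$, and let $S$ be its complement. The maximum is at least $1$, so we can define
\[
X=\tilde G_{II}^{-1},\qquad Y=X\tilde G_{IS},\qquad Z=\tilde G_{SS}-\tilde G_{SI}Y .
\]
Deleting $i\in I$ multiplies the determinant by $X_{ii}$. Adding $j\in S$ multiplies it by $Z_{jj}$, and doing both multiplies it by $X_{ii}Z_{jj}+Y_{ij}^2$. All these factors are at most $1$. Since $X$ and $Z$ are positive semidefinite, every entry of $X$, $Y$ and $Z$ has modulus at most $1$.

Minimising over $z_I$ with $z_S=\xi_S$ gives the following element of $\mathcal C$:
\[
E(x)+\tilde g_S^\top\xi_S+\tfrac12\xi_S^\top Z\xi_S-\tilde g_I^\top Y\xi_S-\tfrac12\tilde g_I^\top X\tilde g_I .
\]
It differs from $E(x)$ by at most $\sum_i\omega_i^2+\frac12(\sum_i\omega_i)^2\le(1+\frac n2)\sum_i\omega_i^2$. Now let each $\omega_i$ decrease to its lower limit.
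\end{IEEEproof}

\begin{lemma}[Window averages]\label{lem:window}
Under Assumption~\ref{as:main}, consider a solution of \eqref{eq:forced} or of the clamped network. Fix $t>0$. For $0<\tau\le t$, let $\bar E(\tau)$ be the mean of $E(v(\cdot))$ over $[t-\tau,t]$. Then, for every $s\in[0,t]$,
\begin{align}
\bar E(\tau)&\le E(v(s))+2F+B\big(u(t-\tau),u(s)\big)/\tau,\label{eq:win1}\\
E(v(t))&\le\bar E(\tau)+F/8+2F\ln(1+F\tau).\label{eq:win2}
\end{align}
\end{lemma}

\begin{IEEEproof}
By convexity, for almost every $t'$,
\[
\frac{d}{dt'}B\big(u(t'),u(s)\big)\le\big(v(t')-v(s)\big)^\top(f-g)\le E(v(s))-E(v(t'))+2F .
\]
The first relation is an equality without clamping. Clamping deletes only nonnegative terms of the inner product, because $|v_i(s)|\le\tanh U$. Integration over $[t-\tau,t]$ gives \eqref{eq:win1}.

Taking $s=t-\tau$ in \eqref{eq:win1} shows that $\tau\bar E'(\tau)=E(v(t-\tau))-\bar E(\tau)\ge-2F$. For $\tau_0=\tau/(1+F\tau)$ this yields $\bar E(\tau_0)\le\bar E(\tau)+2F\ln(1+F\tau)$. Coordinate $i$ contributes at most $f_i^2/4$ to $\dot E$, with or without clamping, so $\dot E\le F^2/4$. Hence $E(v(t))\le\bar E(\tau_0)+F^2\tau_0/8\le\bar E(\tau_0)+F/8$.
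\end{IEEEproof}

\begin{theorem}[Feasibility bounds that allow saturation]\label{thm:upper}
Under Assumption~\ref{as:main}, every solution of \eqref{eq:forced} satisfies, for all $t\ge0$,
\[
E(v(t))\le E(v(0))+F\,\Gamma,\qquad
\Gamma=\min\big\{3+2\ln(1+Ft),\ (n+2)\sqrt n\,3^n\big\}.
\]
For the clamped network the same holds with $\Gamma=4+2\ln(1+4nU)$. In either case, the estimator satisfies
\begin{equation}\label{eq:viol}
\|r(v(t))\|^2\le\|r(v(0))\|^2+2F\,\Gamma/\eta .
\end{equation}
\end{theorem}

\begin{IEEEproof}
The logarithmic bound is Lemma~\ref{lem:window} with $s=0$ and $\tau=t$. For the clamped network take $s=0$ and $\tau=\min\{t,4nU/F\}$. The last term of \eqref{eq:win1} vanishes if $\tau=t$, and otherwise it is at most $4nU/\tau=F$.

For the bound that is independent of time, take a level $\ell$ with $E(v(0))<\ell\le E(v(t))$. Let $x$ be the output at the first time this level is reached. Then $g^\top Dg\le F^2$ at $x$. Otherwise, by Remark~\ref{rem:unsat} and continuity, the energy would be strictly decreasing just before that time. Consequently,
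\[
\sum_i(1-|x_i|)|g_i|\le\sum_iD_{ii}|g_i|\le\sqrt n\,F .
\]
By Lemma~\ref{lem:plateau}, all such levels $\ell$ lie in at most $3^n$ intervals, each of length $(n+2)\sqrt n\,F$. This bounds $E(v(t))-E(v(0))$. Taking $E=\frac\eta2\|r\|^2$ gives \eqref{eq:viol}.
\end{IEEEproof}

\subsection{Exponential amplification of small inputs}

A saturated neuron acts as a latch. A small input can build up its potential over a long time, after which the neuron resists a large force for a shorter time. We use this to move energy between neurons in the network
\begin{equation}\label{eq:pump}
\dot u=-G\tanh u+f(t),\qquad u(0)=0\in\R^N,\qquad G\succ0 .
\end{equation}
For $x\in[-1,1]^N$, let
\[
\cN(x)=\{q:\ q_i=0\text{ if }|x_i|<1,\quad q_ix_i\ge0\text{ if }|x_i|=1\}
\]
be the normal cone of the cube. An \emph{$\varepsilon$-chain} is a sequence $x^0=0,x^1,\dots,x^J$ in the cube, together with \emph{loads} $\mu^1,\dots,\mu^J$, such that
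\begin{equation}\label{eq:chain}
\mu^j\in\cN(x^{j-1})\cap\cN(x^j),\qquad\|Gx^j-\mu^j\|_1\le\varepsilon .
\end{equation}
In words, almost all of the force at $x^j$ is carried by neurons that were already saturated at $x^{j-1}$.

\begin{lemma}[Chains can be followed]\label{lem:latch}
Consider an $\varepsilon$-chain of length $J$. Suppose that $\delta>0$ satisfies $4N\delta\le\varepsilon\le1$ and $\delta I\preceq G\preceq I$, and that each nonzero entry of each load has modulus at least $\delta$. Then a piecewise continuous input with $\|f\|_1\le2\varepsilon$ steers \eqref{eq:pump} to $\tanh u=(1-\delta)x^J$ in time at most $\delta^{-13J}$.
\end{lemma}

\begin{IEEEproof}
For $x$ in the cube, write $\hat x=\artanh((1-\delta)x)$. We use three elementary facts:
\[
\|\hat x\|_\infty\le1/\delta,\qquad
\|\tanh(\hat x+q)-x\|_\infty\le\delta\ \text{ for }q\in\cN(x),\qquad
\|Gz\|_1\le N\|z\|_\infty .
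\]
Any continuous, piecewise $C^1$ path $u$ solves the differential equation with $f=\dot u+G\tanh u$, so it suffices to construct paths. We show by induction on $j$ that every point $\hat x^j+q$ with $q\in\cN(x^j)$ is reachable, with $\|f\|_1\le2\varepsilon$, in time at most $\delta^{-13j}(1+\|q\|_\infty)$. For $j=0$ the only such point is $0$.

For the induction step, write $x=x^{j-1}$, $y=x^j$ and $\mu=\mu^j$. Let $S$ be the support of $\mu$ and $I$ its complement. By \eqref{eq:chain}, $x_S=y_S=\operatorname{sign}\mu_S$ and $\|\mu\|_\infty\le\sqrt N+1\le1/\delta$. Given $q\in\cN(y)$, put $\tau=4\delta^{-9}(1+\|q\|_\infty)$.

\emph{Reference motion.} Define $\bar u$ by
\[
\bar u(0)=\hat x,\qquad \dot{\bar u}_S=0,\qquad \dot{\bar u}_I=-(Ge)_I,\qquad\text{where } e=\tanh\bar u-(1-\delta)y .
\]
Then $e_S=0$, so $\frac d{dt}B(\bar u,\hat y)=-e^\top Ge\le-\delta\|e\|^2$. Initially $B\le4N/\delta\le\delta^{-2}$. Hence $\|e(t_1)\|\le\delta^2/2$ at some time $t_1\le4\delta^{-7}$. The slope of $\artanh$ is at most $2/\delta$ on $[-1+\delta/2,1-\delta/2]$, so
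\begin{equation}\label{eq:close}
\|\bar u(t_1)-\hat y\|_\infty\le\delta .
\end{equation}

\emph{Relaxation.} On $[0,t_1]$ take $u=\bar u+p$, where
\[
p_I=0,\qquad p_S(t)=\tau\mu_S+\int_t^{t_1}\big(\mu+Ge(t')\big)_S\,dt' .
\]
We have $\|Ge\|_\infty\le2\sqrt N\le1/\delta$ and $\tau\delta\ge t_1/\delta$. Therefore $p_i\mu_i\ge0$ on $S$, which gives $p(t)\in\cN(x)$ and $\|\tanh u-\tanh\bar u\|_\infty\le\delta$. Since $\dot u=-Ge-\mu$, the input is
\[
f=G(\tanh u-\tanh\bar u)-\delta Gy+(Gy-\mu),
\]
and $\|f\|_1\le2N\delta+\varepsilon\le2\varepsilon$.

\emph{Charging.} Next, move at constant velocity from $\bar u(t_1)+\tau\mu$ to $\hat y+q$ in time $\tau$. Both $\tau\mu$ and $q$ lie in the convex cone $\cN(y)$. By \eqref{eq:close}, we therefore have $\|\tanh u-y\|_\infty\le2\delta$ on this segment. Also $\|\dot u+\mu\|_\infty\le(\delta+\|q\|_\infty)/\tau\le\delta$. Hence $\|f\|_1\le3N\delta+\varepsilon\le2\varepsilon$.

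The relaxation starts at $\hat x+p(0)$, where $p(0)\in\cN(x)$ and $\|p(0)\|_\infty\le3\tau/\delta$. This point is reachable by the induction hypothesis. The total time is at most
\[
\delta^{-13(j-1)}(1+3\tau/\delta)+2\tau\le24\,\delta^{-10}\,\delta^{-13(j-1)}(1+\|q\|_\infty).
\]
Since $\delta\le1/4$, we have $24\le\delta^{-3}$, which completes the induction. Finally, take $j=J$ and $q=0$.
\end{IEEEproof}

We now need a chain along which the energy grows exponentially. Its building block turns a vector into an orthogonal one by successive projections, as a stack of polarisers does. A \emph{transfer stage} of length $m$ and efficiency $\gamma$ is a symmetric positive definite matrix $K=(K_{ij})_{i,j=0}^m$ such that
\begin{itemize}
\item[(a)] $K_{00}=1$, $K_{0m}=0$ and $K_{mm}=\gamma$;
\item[(b)] $K_{j-1,j}=K_{jj}$ for $1\le j\le m$;
\item[(c)] $0\le K_{ij}\le K_{jj}$ for all $i,j$;
\item[(d)] $K_{0j}/(1+\gamma)+K_{mj}\le K_{jj}$ for $1\le j\le m$.
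\end{itemize}
By (b) and (c) the diagonal is nonincreasing, so $\gamma\le K_{jj}\le1$.

\begin{lemma}[Existence of transfer stages]\label{lem:stage}
There is a transfer stage with $m=3$ and $\gamma=1/4$. There are also transfer stages with $\gamma$ arbitrarily close to $1$.
\end{lemma}

\begin{IEEEproof}
For the first claim take
\begin{equation}\label{eq:K}
K=\frac1{20}\begin{bmatrix}20&15&5&0\\15&15&9&3\\5&9&9&5\\0&3&5&5\end{bmatrix}.
\end{equation}
The leading principal minors of $20K$ are $20,75,30,30$. Conditions (a)--(c) hold by inspection, and (d) reads $12+3\le15$, $4+5\le9$ and $0+5\le5$.

For the second claim, fix an integer $L\ge3$ and put $c_L=\cos(\pi/L)$. Let $\sigma_i=\sin(\pi i/L)$ for $0<i<L$, and $\sigma_i=0$ for all other integers $i$. Define
\[
\varphi(j)=\frac{\sum_i\sigma_i\sigma_{i+j}}{\sum_i\sigma_i^2},\qquad
K_{ij}=c_L^{\,i+j}\varphi(i-j)\quad(0\le i,j\le m=2L).
\]
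The shifts of $\sigma$ are linearly independent, so $K\succ0$. Since $\varphi(j)=0$ for $|j|\ge L$, (a) holds with $\gamma=c_L^{4L}$, which tends to $1$. The identity $\sigma_{i-1}+\sigma_{i+1}=2c_L\sigma_i$ for $0<i<L$ gives $\varphi(1)=c_L$, and hence (b).

The convolution of two finite positive log-concave sequences is log-concave \cite{Hoggar74}. Thus $\varphi$ is log-concave, and $0\le\varphi(j)\le c_L^{|j|}$. This gives $0\le K_{ij}\le c_L^{2\max\{i,j\}}$, and hence (c). For each $j$, one of $K_{0j}$ and $K_{mj}$ vanishes, so (d) follows from (c).
\end{IEEEproof}

It is convenient to describe the network geometrically. Let $\mathcal Y$ be a basis of a Euclidean space, with a distinguished unit vector $y_\circ\in\mathcal Y$. Each $y\in\mathcal Y$ represents a neuron, whose output at a vector $\rho$ is
\[
x_y(\rho)=\langle y,\rho\rangle/\|y\|^2 .
\]
A \emph{state} is a vector $\rho=\sum_yc_yy$ with $c_y\in\{-1,0,1\}$, such that the vectors in its support $\{y:c_y\ne0\}$ are pairwise orthogonal and all its outputs lie in $[-1,1]$. On the support of a state, $x_y(\rho)=c_y$. A \emph{programme} is a sequence of states starting at $0$ in which every step $\rho\to\rho'$ satisfies
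\begin{equation}\label{eq:legal}
x_y(\rho)=x_y(\rho')\quad\text{for all }y\ne y_\circ\text{ in the support of }\rho' .
\end{equation}

\begin{lemma}[A counter that accumulates energy]\label{lem:counter}
Let $K$ be a transfer stage and put $C_K=(m+1)/(\gamma\lambda_{\min}(K))$. For each $k\ge0$ there is a Euclidean space $\mathcal H_k$ of dimension $mk+1$, with a basis $\mathcal Y_k$, such that:
\begin{itemize}
\item[(i)] some programme with $(m+1)2^k-m$ steps ends at a state $\psi_k$ with $\|\psi_k\|^2=(1+\gamma)^k$;
\item[(ii)] $\|y\|^2\ge\gamma$ for all $y\in\mathcal Y_k$;
\item[(iii)] $\|\rho\|^2\le C_K(1+\gamma)^k\|x(\rho)\|_\infty^2$ for all $\rho\in\mathcal H_k$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
We construct the programme by induction, with the additional property that each of its states $\rho$ satisfies
\begin{equation}\label{eq:inv}
-\frac1{1+\gamma}\le\frac{\langle\psi_k,\rho\rangle}{\|\psi_k\|^2}\le1 .
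\end{equation}
For $k=0$, take $\mathcal Y_0=\{y_\circ\}$ and the single step $0\to y_\circ=\psi_0$.

For $k\ge1$, write $\psi=\psi_{k-1}$ and let $\mathcal H_k=\mathcal H_{k-1}\oplus\R^m$ be an orthogonal sum. Put $y_0=\psi$, and choose $y_1,\dots,y_m\in\R\psi\oplus\R^m$ so that $y_0,\dots,y_m$ have Gram matrix $\|\psi\|^2K$. Since $K\succ0$, the set $\mathcal Y_k=\mathcal Y_{k-1}\cup\{y_1,\dots,y_m\}$ is a basis, and (ii) holds. The projection of $y_j$ onto $\mathcal H_{k-1}$ is $K_{0j}\psi$. In particular, $h=y_m$ is orthogonal to $\mathcal H_{k-1}$.

The new programme has three parts. It runs the old programme up to $\psi$. It then visits $y_1,\dots,y_m=h$. Finally, it visits $h-\rho$ as $\rho$ runs through the old programme after its initial state. It ends at $\psi_k=h-\psi$, where $\|\psi_k\|^2=(1+\gamma)\|\psi\|^2$. The number of steps obeys $J_k=2J_{k-1}+m$, as required in (i).

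For an old state $\rho$, put $\ell=\langle\psi,\rho\rangle/\|\psi\|^2$, so that $-1/(1+\gamma)\le\ell\le1$. The relevant quantities in the three parts are
\[
\begin{array}{c|ccc}
\text{vector}&\text{output of }y\in\mathcal Y_{k-1}&\text{output of }y_j&\langle\psi_k,\cdot\rangle/\|\psi\|^2\\ \hline
\rho&x_y(\rho)&\ell K_{0j}/K_{jj}&-\ell\\
y_i&K_{0i}\,x_y(\psi)&K_{ij}/K_{jj}&K_{mi}-K_{0i}\\
h-\rho&-x_y(\rho)&(K_{mj}-\ell K_{0j})/K_{jj}&\gamma+\ell
\end{array}
\]
All outputs lie in $[-1,1]$ by (c), with (d) giving the upper bound for $y_j$ in the last row. The supports are pairwise orthogonal because $h\perp\mathcal H_{k-1}$. So all these vectors are states. The last column lies in $[-1,1+\gamma]$, which is \eqref{eq:inv}.

Condition \eqref{eq:legal} is inherited in the first part, and it is (b) in the second part. In the third part, the output of $h$ is constantly $1$ and the old outputs only change sign. This proves (i).

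For (iii), suppose $\|x(\rho)\|_\infty\le1$. Each $\psi_l$ is a signed sum of orthogonal basis vectors, so $|\langle\psi_l,\rho\rangle|\le\|\psi_l\|^2$. Consider the $m+1$ vectors $y_0,\dots,y_m$ of level $l\ge1$. Their inner products with $\rho$ have modulus at most $(1+\gamma)^{l-1}$, and their Gram matrix is $(1+\gamma)^{l-1}K$. The projection of $\rho$ onto their span therefore has squared norm at most $(m+1)(1+\gamma)^{l-1}/\lambda_{\min}(K)$. This span contains the summand $\R^m$ added at level $l$. Summing over the levels gives
\[
\|\rho\|^2\le1+C_K\big((1+\gamma)^k-1\big)\le C_K(1+\gamma)^k .
\]
\end{IEEEproof}

\begin{theorem}[Exponential amplification with a convex energy]\label{thm:pump}
Fix a transfer stage of length $m$ and efficiency $\gamma$, for example $(m,\gamma)=(3,1/4)$. There is a constant $C$, depending only on the stage, with the following property. For every $k\ge0$ and $N=mk+1$, there are a matrix $G\succ0$ and a piecewise continuous input $f$, with
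\[
x^\top Gx\le\|x\|_\infty^2\quad(x\in\R^N),\qquad\|f(t)\|_1\le(1+\gamma)^{-k},
\]
such that the output $v=\tanh u$ of \eqref{eq:pump} reaches $v^\top Gv\ge1/C$ within time $T_k=\exp\big(C(k+1)2^k\big)$.
\end{theorem}

\begin{IEEEproof}
Apply Lemma~\ref{lem:counter} and put $\varepsilon=C_K^{-1}(1+\gamma)^{-k}$. The map $\rho\mapsto x(\rho)$ is a linear bijection onto $\R^N$, so we can define a symmetric matrix $G$ by
\[
x(\rho)^\top G\,x(\rho')=\varepsilon\langle\rho,\rho'\rangle .
\]
By (iii), $x^\top Gx\le\|x\|_\infty^2$, and hence $G\preceq I$. By (ii), $\|x(\rho)\|^2\le N\|\rho\|^2/\gamma$, and hence $G\succeq(\gamma\varepsilon/N)I$.

If $\rho'=\sum_yc_yy$, then $\langle\rho,\rho'\rangle=\sum_yc_y\|y\|^2x_y(\rho)$ for every $\rho$. Thus
\[
\big(Gx(\rho')\big)_y=\varepsilon c_y\|y\|^2 .
\]
For a step $\rho\to\rho'$ of the programme, let the load be $Gx(\rho')$ with its $y_\circ$ entry set to zero. By \eqref{eq:legal}, this load lies in $\cN(x(\rho))\cap\cN(x(\rho'))$. The deleted entry has modulus at most $\varepsilon$. The outputs of the programme therefore form an $\varepsilon$-chain, and the nonzero entries of its loads have modulus at least $\gamma\varepsilon$.

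Apply Lemma~\ref{lem:latch} with $\delta=\gamma\varepsilon/(4N)$. Since $C_K\ge2$, the input satisfies $\|f\|_1\le2\varepsilon\le(1+\gamma)^{-k}$. At the end,
\[
v^\top Gv=(1-\delta)^2\varepsilon\|\psi_k\|^2\ge1/(2C_K).
\]
The logarithm of the elapsed time is at most $13(m+1)2^k\ln(1/\delta)$, and $\ln(1/\delta)=O(k+1)$ for a fixed stage.
\end{IEEEproof}

\begin{remark}[Peak and average error of the mirror flow]
Start \eqref{eq:forced} at a minimiser of $E$. By \eqref{eq:win1}, the mean of $E-\min E$ over any interval $[0,t]$ is at most $2F$, in every dimension. By Theorems~\ref{thm:upper} and~\ref{thm:pump}, its worst-case peak over convex quadratics is $2^{\Theta(n)}F$.
\end{remark}

\subsection{The worst-case constraint weight}

In the estimator, the weights must be projectors and the input must come from the data. We now show that these restrictions do not prevent the amplification.

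Let $\mathcal V(n,\eta,T)$ be the supremum of the violation $\|r(v(t))\|$ of \eqref{eq:est} up to time $T$. The supremum is over all equality constraints on $n$ parameters, all exact data $w=W(t)\theta^*$ with a constant feasible $\theta^*\in[-1,1]^n$, and all feasible initial estimates in $(-1,1)^n$.

\begin{theorem}[Worst-case violation with exact data]\label{thm:main}
There is an absolute constant $c>0$ such that, for all $n\ge4$ and $\eta\ge1$,
\begin{equation}\label{eq:main1}
c\,\min\Big\{1,\frac{(5/4)^{n/6}}{\eta}\Big\}\le\mathcal V(n,\eta,\infty)^2\le\frac{4n^{3/2}(n+2)\,3^n}{\eta}.
\end{equation}
For each $s\in(0,1)$ there are constants $c_s>0$ and $T^{(s)}$ such that, if also $T\ge T^{(s)}$,
\begin{equation}\label{eq:main2}
c_s\min\Big\{1,\frac{e^{c_sn}}{\eta},\frac{(\ln T)^s}{\eta}\Big\}\le\mathcal V(n,\eta,T)^2\le\frac{4n\,\big(3+2\ln(1+2nT)\big)}{\eta}.
\end{equation}
Both lower bounds hold with $\theta^*=0$, $a=0$, orthonormal rows in $A$ and in $W(t)$, piecewise continuous $W$, and
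\begin{equation}\label{eq:ident}
\lambda_{\min}\big(P_W(t)+\eta P_A\big)\ge1/20\qquad\text{for all }t .
\end{equation}
\end{theorem}

\begin{IEEEproof}
The upper bounds are \eqref{eq:viol} with $F=2n$. For the lower bounds, fix a transfer stage and an integer $k\ge0$ with $2mk+4\le n$. Take $N$, $G$, $C$ and $T_k$ from Theorem~\ref{thm:pump}, and put
\[
\lambda=\tfrac1{100}\min\{1,(1+\gamma)^k/\eta\},\qquad G'=\lambda G .
\]
Rescaling time by the factor $\eta\lambda\ge1/100$ in Theorem~\ref{thm:pump} gives a path $x=\tanh u_x$ on an interval $[0,t_*]$, with $t_*\le100\,T_k$, such that
\begin{equation}\label{eq:path}
\dot u_x=-\eta G'x+f,\qquad u_x(0)=0,\qquad\|f\|_1\le\tfrac1{100},\qquad x(t_*)^\top G'x(t_*)\ge\lambda/C .
\end{equation}

\emph{Constraints.} Let $M$ be the even number in $\{N+1,N+2\}$, so that $N+M\le n$. We use $N+M$ parameters, split into blocks of sizes $N$ and $M$. Any remaining parameters receive zero columns in $A$, zero entries in the vector $\nu$ below, and zero initial potentials. They then stay at zero.

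Let $\chi\in\R^M$ be the indicator of the first $M/2$ coordinates. Choose $Q\in\R^{N\times M}$ with orthonormal rows, all orthogonal to $\one$, the first of which is $(2\chi-\one)^\top/\sqrt M$. Then $\|Q\chi\|=\sqrt M/2$. Set
\[
A=\begin{bmatrix}G'^{1/2}&(I-G')^{1/2}Q\end{bmatrix},\qquad a=0,\qquad\theta^*=0 .
\]
We have $AA^\top=I$, so $P_A=A^\top A$. For $\bar v=(x,\one)$, the first block of $P_A\bar v$ is $G'x$, and $\|r(\bar v)\|^2=x^\top G'x$.

\emph{Data.} Along the path \eqref{eq:path}, let $\zeta(t)$ be the larger root of
\[
\zeta(1-\zeta)=\tfrac2M\,f^\top(x+f).
\]
The right-hand side has modulus at most $0.0101$, so $\zeta$ is real and $|\zeta-1|\le0.02$. Put $\nu(t)=(x+f,\ \zeta\chi)$. The equation for $\zeta$ says exactly that $\nu^\top\bar v=\|\nu\|^2$.

Let the rows of $W(t)$ be a piecewise continuous orthonormal basis of $\nu(t)^\perp$, held constant after $t_*$. The exact data are $w=0$. Then $P_W\bar v=\bar v-\nu$, whose first block is $-f$. Hence the first block of $-(P_W+\eta P_A)\bar v$ equals $\dot u_x$.

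\emph{Identifiability.} Since $G'\preceq I/100$, $\|x+f\|_\infty\le1.01$ and $M\ge2$,
\[
\|A\nu\|\ge0.98\sqrt{0.99}\,\frac{\sqrt M}2-0.101\ge0.4\sqrt M .
\]
Also $\|x+f\|^2\le N+1\le M$, so $\|\nu\|^2\le1.6M$. Let $\nu_1$ and $\nu_2$ be the unit vectors along $\nu$ and $P_A\nu$. Then $(\nu_1^\top\nu_2)^2=\|A\nu\|^2/\|\nu\|^2\ge1/10$. As $\eta\ge1$,
\[
P_W+\eta P_A\succeq I-\nu_1\nu_1^\top+\nu_2\nu_2^\top\succeq\big(1-\sqrt{9/10}\big)I\succeq\tfrac1{20}I .
\]

\emph{Trajectory.} Start the estimator at $u(0)=(0,U_0\one)$. This estimate is feasible because $Q\one=0$. Since $\|\dot u\|\le(1+\eta)\sqrt n$, the second block of $v$ tends to $\one$ uniformly on $[0,t_*]$ as $U_0\to\infty$. The first block of $u$ obeys a Lipschitz equation, which $u_x$ solves when the second block of $v$ equals $\one$. By Gr\"onwall's inequality, $v(t_*)\to\bar v(t_*)$. For a sufficiently large finite $U_0$ we obtain
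\begin{equation}\label{eq:lower}
\mathcal V(n,\eta,100\,T_k)^2\ge\frac1{200\,C}\min\Big\{1,\frac{(1+\gamma)^k}{\eta}\Big\}.
\end{equation}

\emph{Choice of $k$.} The stage \eqref{eq:K} with $k=\lfloor(n-4)/6\rfloor$ gives \eqref{eq:main1}. For \eqref{eq:main2}, choose a stage with $1+\gamma>2^s$. There is then a constant $C'$ such that $\ln(100\,T_k)\le C'(1+\gamma)^{k/s}$ for all $k$. For $T\ge T^{(s)}:=e^{C'}$, take the largest $k$ that satisfies both $2mk+4\le n$ and $C'(1+\gamma)^{k/s}\le\ln T$. Maximality gives
\[
(1+\gamma)^{k+1}\ge\min\big\{(1+\gamma)^{(n-4)/(2m)},\ (\ln T/C')^s\big\},
\]
and \eqref{eq:lower} completes the proof.
\end{IEEEproof}

\begin{remark}[Scope of the examples]\label{rem:scope}

\emph{Identifiability and convergence.} Inequality \eqref{eq:ident} is the joint identifiability assumption of \cite{Silva25}, with an absolute constant. It gives $\frac d{dt}B(u,0)\le-\|v\|^2/20$, so the estimate does converge to $\theta^*$, and the violation is a transient. The assumption of \cite{Silva25} that fails is unsaturation.

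\emph{One constraint matrix.} The matrix $A$ is the same for all $1\le\eta\le(1+\gamma)^k$. Choosing $\eta$ with knowledge of $A$ therefore does not avoid the exponential weight.

\emph{Origin of the saturated state.} A temporary bounded sensor bias produces the initial state from $v=\theta^*$. With $W=I$ and $w=(0,2\cdot\one)$, the solution is $u=(0,z(t)\one)$ with $\dot z=2-\tanh z\ge1$. The estimate is exactly feasible throughout this episode.

\emph{The logarithm.} Take $n$ to be a sufficiently large multiple of $\ln\ln T$, and $\eta\ge\ln T$, in \eqref{eq:main2}. This shows that no bound $\mathcal V^2\le\mathrm{poly}(n)(\ln T)^{s'}/\eta$ can hold with $s'<1$.
\end{remark}

\subsection{Tuning rules}

Suppose that the initial estimate is feasible and that the violation must stay below $\epsilon\alpha$ in the original units. Recall that $F=2n$ is valid for exact data.

\paragraph{Finite operating time}
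For a run of physical duration $T$, it suffices to take
\[
\eta\ge\frac{2F}{\epsilon^2}\big(3+2\ln(1+F\kappa T)\big),\qquad\kappa=\frac{\alpha\beta}2 .
\]
The neuron gain enters only through the logarithm.

\paragraph{Unlimited operating time}
The weight $\eta=2F(n+2)\sqrt n\,3^n/\epsilon^2$ suffices. If $n\ge4$ and $\epsilon^2<c$, then by \eqref{eq:main1} any weight $\eta\ge1$ that works for all problems satisfies $\eta\ge c\,(5/4)^{n/6}/\epsilon^2$.

\paragraph{Clamped potentials}
If the normalised potentials are clamped to $[-U,U]$, then
\[
\eta\ge\frac{2F}{\epsilon^2}\big(4+2\ln(1+4nU)\big)
\]
suffices for all time. The clamp removes a fraction of at most $2e^{-2U}$ of the output range.

\section{A Worked Example}\label{sec:example}

Table~\ref{tab:ex} lists the programme of Lemma~\ref{lem:counter} for $k=1$ and the stage \eqref{eq:K}. The entries are exact. The network has four neurons, and $G$ is proportional to $\Delta K^{-1}\Delta$, where $\Delta=\diag(K_{00},\dots,K_{33})$.

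\begin{table}[!ht]
\centering
\caption{The programme for one level.}
\label{tab:ex}
\begin{tabular}{lccccc}
\toprule
State $\rho$&$x_{y_\circ}$&$x_{y_1}$&$x_{y_2}$&$x_{y_3}$&$\|\rho\|^2$\\
\midrule
$0$&$0$&$0$&$0$&$0$&$0$\\
$y_\circ$&$1$&$1$&$5/9$&$0$&$1$\\
$y_1$&$3/4$&$1$&$1$&$3/5$&$3/4$\\
$y_2$&$1/4$&$3/5$&$1$&$1$&$9/20$\\
$y_3$&$0$&$1/5$&$5/9$&$1$&$1/4$\\
$y_3-y_\circ$&$-1$&$-4/5$&$0$&$1$&$5/4$\\
\bottomrule
\end{tabular}
\end{table}

The input first pushes neuron $y_\circ$ to saturation. This brings $y_1$ to the end of its range with no load, so a small input can charge its potential. When $y_\circ$ is released, $y_1$ carries the load and brings $y_2$ to the end of its range. After two more transfers, $y_3$ holds a quarter of the original energy and exerts no force on $y_\circ$. The same input with the opposite sign then adds a full unit of energy. Each further level repeats this cycle, with the whole preceding network in the role of $y_\circ$.

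\section{Conclusions and Future Work}\label{sec:concl}

With a bounded data term, a finite weight keeps an initially feasible projector-based HNN estimate within any prescribed distance of its equality constraints, for all time and for every constraint matrix. In the worst case that weight is exponential in the number of neurons, even with exact and uniformly identifiable data. The cause is that saturated neurons can store unbounded potential. A finite horizon or a clamp on the potentials replaces the exponential factor by a logarithmic one.

\emph{Limitations.} The lower bounds use specially designed constraints and regressors, and for exact data they need a saturated initial estimate. By Theorem~\ref{thm:upper}, exponential amplification takes a doubly exponential time, so our results do not conflict with the simulations in \cite{Silva25}. For inequality constraints we bound the residual of the lifted equalities; the sign of the slack outputs must be enforced separately. Discretisation is not analysed.

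\emph{Future work.} The exponential base in \eqref{eq:main1} lies between $(5/4)^{1/6}$ and $3$, and its exact value is open. It is also open whether a polynomial weight suffices for all time when the number of constraints is fixed.

\end{document}
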